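\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}

\title{Fisher Information and Mutual Information via Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Barnes and \"Ozg\"ur: if the score of a model is sub-Gaussian with parameter $N$, then the trace of the Fisher information at the output of a channel is at most $2N^2$ times the mutual information across it. Earlier arguments first identify the output score with a conditional expectation, which requires passing a derivative through an integral. We show that a one-sided inequality is enough, and that it follows from Fatou's lemma and the Pythagorean theorem for finite differences. Together with a known change of measure, this gives a short self-contained proof with the same constant. The proof applies to every channel whose output Fisher information is defined, and it extends to interactive protocols.
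\end{abstract}

\section{Introduction}

In this work, we revisit the question of how much Fisher information about $\theta\in\mathbb{R}^d$ survives when a sample $X\sim P_\theta$ passes through a channel with output $Y$. Barnes and \"Ozg\"ur \cite{bo} proved that its trace is at most $2N^2I_\theta(X;Y)$ when the score is sub-Gaussian with parameter $N$. Their theorem unifies bounds for communication constraints \cite{bho} and privacy constraints \cite{bco}, and it leads to minimax lower bounds for distributed estimation.

The proof in \cite{bo} has two parts. The first rests on the identity
\begin{equation} \label{eq:identity}
T=\E[S\,|\,Y]
\end{equation}
between the score $S$ of the input and the score $T$ of the output. This part is deferred to \cite{bho,bco}, and is justified by a lemma on differentiating under the integral \cite{borovkov} and an integrability condition on the channel. The second part bounds $\E\|\E[S|Y]\|_2^2$ by a typicality argument over many independent copies. It is known that the second part can be replaced by the Gibbs (Donsker--Varadhan) variational principle, as in the transportation lemma \cite[Lemma 4.18]{blm} and the decoupling estimate of \cite{xr}. Versions of this argument appear in \cite[Appendix B]{acharya}, in \cite[Theorem 2]{masbi} and, for Gaussian Fisher information, in \cite[Appendix D]{kim}. The shortest that we know is due to Khribch and Ch\'erief-Abdellatif \cite[Lemma 1(ii)]{kc}. To obtain the theorem of \cite{bo} from any of them, one must still prove \eqref{eq:identity}.

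Our main observation is that the bound does not need \eqref{eq:identity}. The whole proof is the chain
\begin{equation} \label{eq:chain}
\E\|T\|_2^2\leq \E\left[\|S\|_2^2-\|S-T\|_2^2\right]\leq 2N^2I_\theta(X;Y) \; .
\end{equation}
The second inequality holds for any square-integrable function of $Y$ in place of $T$. It uses the test function of \cite{kc}, and we claim no novelty for it. The first is an equality for suitable finite differences, and the direction that we need is the one that Fatou's lemma preserves. After the proof we treat the distributed setting, and in the last section we compare our argument with the earlier ones.

\section{Preliminaries}

Let $P_\theta$, for $\theta\in\Theta\subseteq\mathbb{R}^d$, have density $p_\theta$ with respect to a sigma-finite measure $\mu$. Let the channel have density $p(y|x)$ with respect to a sigma-finite measure $\nu$, so that $Y$ has density
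$$q_\theta(y)=\int p(y|x)p_\theta(x)\,d\mu(x) \; .$$
We fix $\theta$ and use natural logarithms. The two scores are
$$S=\nabla_\theta\log p_\theta(X) \; , \qquad T=\nabla_\theta\log q_\theta(Y) \; ,$$
where partial derivatives may be one-sided on the boundary of $\Theta$. The quantities to be compared are
$$I_Y(\theta)=\E\left[TT^\top\right] \; , \qquad I_\theta(X;Y)=\E\left[\log\frac{p(Y|X)}{q_\theta(Y)}\right] \; .$$
We say that $I_Y(\theta)$ is \emph{defined} if the partial derivatives in $T$ exist almost surely. In that case $\Tr(I_Y(\theta))=\E\|T\|_2^2$, which we do not assume to be finite.

The regularity conditions of \cite{bo} are as follows.
\begin{itemize}
\item[(i)] For $\mu$-almost every $x$, the map $\theta\mapsto\sqrt{p_\theta(x)}$ is continuously differentiable in each coordinate $\theta_j$.
\item[(ii)] Each $J_j(\theta)=\E[S_j^2]$ is finite and continuous in $\theta_j$.
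\item[(iii)] For each $\theta$, the integral $\int p(y|x)^2p_\theta(x)\,d\mu(x)$ is finite for $\nu$-almost every $y$.
\end{itemize}
Finally, $\langle u,S\rangle$ is sub-Gaussian with parameter $N$ for all unit vectors $u$ exactly when
\begin{equation} \label{eq:subg}
\E\left[e^{\langle v,S\rangle}\right]\leq e^{N^2\|v\|_2^2/2} \quad \text{for all } v\in\mathbb{R}^d \; .
\end{equation}

\section{Fisher Information Bound}

This section proves Theorem 1 of \cite{bo} in the following form.

\begin{thm} \label{thm1}
Assume (i), (ii) and \eqref{eq:subg}. Then
$$\Tr(I_Y(\theta))\leq 2N^2I_\theta(X;Y)$$
whenever $I_Y(\theta)$ is defined. Under (iii) it is always defined.
\end{thm}

Note that \eqref{eq:subg} is required only at the given $\theta$. Note also that (iii) serves only to ensure that the left-hand side has a meaning, which we check in Section \ref{sec:exist}. For example, let $X\sim\mathcal{N}(\theta,1)$ and $Y=X+W$, where $W$ is independent noise with density $\frac14|w|^{-1/2}$ on $[-1,1]$. Then (iii) fails at every $y$, but $q_\theta$ is smooth and the bound applies.

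\begin{proof}[Proof of the bound]
We prove the two inequalities in \eqref{eq:chain}.

\emph{First inequality.} Fix a coordinate $j$, and let $e_j$ be its unit vector, reversed if necessary so that it points into $\Theta$. Abbreviate $p_h=p_{\theta+he_j}$, $q_h=q_{\theta+he_j}$ and $r_h=\sqrt{p_h}$, and write $\dot r_h$ for the derivative in $h$. For small $h>0$, put $\bar p_h=(p_0+p_h)/2$, $\bar q_h=(q_0+q_h)/2$, and
$$s_h(x)=\frac{p_h(x)-p_0(x)}{h\,\bar p_h(x)} \; , \qquad t_h(y)=\frac{q_h(y)-q_0(y)}{h\,\bar q_h(y)} \; ,$$
with $0/0=0$. Both functions are bounded by $2/h$.

Let $\E_h$ denote expectation under the joint density $\bar p_h(x)p(y|x)$. By linearity, $\int s_h\bar p_h\,p(y|x)\,d\mu=t_h(y)\bar q_h(y)$, which says that $t_h=\E_h[s_h|Y]$. The Pythagorean theorem gives
\begin{equation} \label{eq:pyth}
\E_h\left[t_h^2+(s_h-t_h)^2\right]=\E_h\left[s_h^2\right] \; .
\end{equation}
By $(r_h+r_0)^2\leq4\bar p_h$, followed by (i) and Cauchy--Schwarz,
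\begin{align}
\E_h\left[s_h^2\right] & \leq \frac{4}{h^2}\int(r_h-r_0)^2\,d\mu \leq \frac4h\int\!\!\int_0^h\dot r_\tau^2\,d\tau\,d\mu \nonumber\\
& = \frac1h\int_0^hJ_j(\theta+\tau e_j)\,d\tau \; . \label{eq:avg}
\end{align}
The zeros of $r_\tau$ contribute nothing in the last step, since a nonnegative function has derivative zero at an interior zero.

Now let $h\to0$. By (ii), the average in \eqref{eq:avg} tends to $\E[S_j^2]$. The integrand on the left of \eqref{eq:pyth} is nonnegative, and $(\bar p_h,s_h,t_h)\to(p_0,S_j,T_j)$ at almost every $(x,y)$ with $p_0(x)p(y|x)>0$. Hence Fatou's lemma gives
$$\E\left[T_j^2+(S_j-T_j)^2\right]\leq\E\left[S_j^2\right]<\infty \; .$$
Summing over $j$ proves the first inequality and shows that $T$ is square integrable. If $N=0$, then $S=T=0$ and we are done.

\emph{Second inequality.} For $N>0$, define
$$Z=\frac{\|S\|_2^2-\|S-T\|_2^2}{2N^2}=\frac{\langle T,S\rangle}{N^2}-\frac{\|T\|_2^2}{2N^2} \; ,$$
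and let $L=\log\left(p(Y|X)/q_\theta(Y)\right)$. Then
$$\E\left[e^{Z-L}\right]\leq\iint e^{Z(x,y)}p_\theta(x)q_\theta(y)\,d\mu(x)\,d\nu(y)\leq1 \; ,$$
where we integrate first in $x$ and use \eqref{eq:subg} with $v=T(y)/N^2$. Taking expectations in $L\geq Z+1-e^{Z-L}$, whose right-hand side is integrable, gives $I_\theta(X;Y)\geq\E[Z]$.
\end{proof}

\subsection{Existence of the Output Score} \label{sec:exist}

It remains to check the last sentence of Theorem \ref{thm1}. Put $\Delta_h=(r_h-r_0)/h$ and $G_h=\int_0^h\dot r_\tau^2\,d\tau$. In \eqref{eq:avg} we saw that $h\Delta_h^2\leq G_h$ and $\int G_h\,d\mu=O(h)$. Expanding $r_h^2=(r_0+h\Delta_h)^2$,
$$\frac{q_h(y)-q_0(y)}{h}=\int p(y|x)\left(2r_0\Delta_h+h\Delta_h^2\right)d\mu \; .$$
The second term contributes between $0$ and $\int p(y|x)G_h\,d\mu$. This upper bound decreases as $h\downarrow0$ and has $\nu$-integral $O(h)$, so it tends to zero for almost every $y$.

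For the first term we use the standard fact that a sequence which is bounded in $L^2$ and converges almost everywhere also converges weakly, to the same limit \cite[\S13]{hs}. Thus $\Delta_h\to\dot r_0$ weakly in $L^2(\mu)$, while (iii) says that $p(y|\cdot)r_0\in L^2(\mu)$ for almost every $y$. The same argument applies from the other side of $\theta$ when there is one. Therefore the derivative
\begin{equation} \label{eq:exist}
\frac{\partial}{\partial\theta_j}q_\theta(y)=\int p(y|x)S_j(x)p_\theta(x)\,d\mu(x)
\end{equation}
exists for almost every $y$. Since $q_\theta(Y)>0$ almost surely, $I_Y(\theta)$ is defined. This completes the proof of Theorem \ref{thm1}.

\section{Distributed Statistical Estimation}

The same two inequalities give the interactive bound in \cite[Corollary 1]{bo}. Suppose that $n$ nodes hold independent samples $X_1,\ldots,X_n$ from $P_\theta$ and take turns writing on a public blackboard. Each message is drawn from a distribution that depends on the writer's sample and on the earlier messages. Grouping the messages by writer, the conditional density of the transcript $\Pi$ has the form
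\begin{equation} \label{eq:factor}
p(\pi|x_1,\ldots,x_n)=\prod_{i=1}^np_{i,\pi}(x_i) \; .
\end{equation}

\begin{cor}
Assume (i), (ii) and \eqref{eq:subg}. Then
$$\Tr(I_\Pi(\theta))\leq2N^2I_\theta(X_1,\ldots,X_n;\Pi)$$
whenever $I_\Pi(\theta)$ is defined, and in particular when the channel \eqref{eq:factor} satisfies (iii).
\end{cor}

\begin{proof}
Let $S^{(i)}$ be the score of $X_i$, let $M_i=\E[S^{(i)}|\Pi]$, and let $M=\sum_iM_i$. The scores have mean zero at every parameter value, by \eqref{eq:exist} for a constant output. So the product model has componentwise Fisher information $nJ_j$ and satisfies (i) and (ii). If $T$ is the score of $\Pi$, the first inequality in \eqref{eq:chain} gives
$$\Tr(I_\Pi(\theta))\leq\E\left[2\langle M,T\rangle-\|T\|_2^2\right]\leq\E\|M\|_2^2 \; .$$
By \eqref{eq:factor} the samples are independent given $\Pi$. For $i\neq k$ we therefore have $\E\langle M_i,M_k\rangle=\E\langle S^{(i)},S^{(k)}\rangle=0$, and so $\E\|M\|_2^2=\sum_i\E\|M_i\|_2^2$.

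The proof of the second inequality used only that $S$ satisfies \eqref{eq:subg} and that $T$ is a square-integrable function of the output. By independence, $(S^{(1)},\ldots,S^{(n)})$ satisfies \eqref{eq:subg} in $\mathbb{R}^{nd}$. Pairing it with $(M_1,\ldots,M_n)$ bounds $\sum_i\E\|M_i\|_2^2$ by $2N^2I_\theta(X_1,\ldots,X_n;\Pi)$.
\end{proof}

\section{Relation to Earlier Proofs}

After invoking \eqref{eq:identity}, the proof in \cite{bo} passes to a product model and applies the law of large numbers to the information density. It then uses a square-exponential moment on the typical set, a fourth moment on its complement, and two further limits. None of these steps occurs above. The more demanding comparison is with the proof that combines \eqref{eq:identity} with the following result.

\begin{thm}[\cite{kc} Lemma 1(ii), rescaled] \label{thm2}
If a random vector $S$ satisfies \eqref{eq:subg} and $Y$ takes values in a Polish space, then
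$$\E\|\E[S|Y]\|_2^2\leq2N^2I(S;Y) \; .$$
\end{thm}

Our second inequality is the proof of Theorem \ref{thm2}, with the variational formula unpacked into $e^z\geq1+z$. A reader who takes \eqref{eq:identity} for granted will therefore find no saving in that half. The saving lies in what \eqref{eq:identity} costs to prove.

For general channels, the standard route to \eqref{eq:identity} uses two results. H\'ajek's lemma \cite{hajek}, \cite[Lemma 7.6]{vdv} upgrades (i) and (ii) to differentiability in quadratic mean. A second theorem shows that this property passes to $Y$, with score $\E[S|Y]$. Its proof in \cite[Theorem 7]{pollard}, where its history is also given, involves a conditional variance estimate, a truncation, and a separate treatment of singular parts. The route in \cite{bo} instead uses an interchange lemma and condition (iii).

From this theory our proof of the bound keeps only the Cauchy--Schwarz estimate in \eqref{eq:avg}, which is taken from the usual proof of H\'ajek's lemma. We never show that a difference quotient converges in any norm. Dividing by the midpoint density, as in Le Cam's distance \cite{lecam}, makes the finite differences bounded and leaves no singular part to treat. Equation \eqref{eq:pyth} is then a finite-difference form of the classical chain rule for Fisher information (see \cite{zamir}), and pointwise convergence alone carries the needed half of it to the limit.

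A derivative passes through an integral only in Section \ref{sec:exist}, which is unnecessary when the output score is known to exist. If one wishes to derive its existence from (iii), then \eqref{eq:exist} also yields \eqref{eq:identity}, so that section can be read in place of \eqref{eq:pyth} and the Fatou step. In either case the proof consists of two short steps and uses nothing beyond basic integration theory.

\begin{thebibliography}{99}

\bibitem{bo} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.

\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{Journal of Machine Learning Research}, vol. 21, no. 236, pp. 1--30, 2020.

\bibitem{bco} L. P. Barnes, W.-N. Chen, and A. \"Ozg\"ur, ``Fisher information under local differential privacy,'' \emph{IEEE Journal on Selected Areas in Information Theory}, vol. 1, no. 3, pp. 645--659, 2020.

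\bibitem{borovkov} A. A. Borovkov, \emph{Mathematical Statistics}. Gordon and Breach, 1998.

\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{xr} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' arXiv:1705.07809, 2017.

\bibitem{acharya} J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, ``Unified lower bounds for interactive high-dimensional estimation under information constraints,'' arXiv:2010.06562.

\bibitem{masbi} Arunkumar V, M. Gandhudi, Gangadharan G. R., A. Prakash, and S. Senthilkumar, ``MA-SBI: Misspecification-aware simulation-based inference via side-channel guidance,'' arXiv:2606.16923, 2026.

\bibitem{kim} M. Kim, ``Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation,'' arXiv:2606.00703, 2026.

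\bibitem{kc} E. M. Khribch and B.-E. Ch\'erief-Abdellatif, ``Information, estimation and the sub-Gaussian comparison theorem,'' arXiv:2612.31552, 2026.

\bibitem{hs} E. Hewitt and K. Stromberg, \emph{Real and Abstract Analysis}. Springer, 1965.

\bibitem{hajek} J. H\'ajek, ``Local asymptotic minimax and admissibility in estimation,'' in \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, vol. 1, 1972, pp. 175--194.

\bibitem{vdv} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{pollard} D. Pollard, ``A note on insufficiency and the preservation of Fisher information,'' arXiv:1107.3797, 2011.

\bibitem{lecam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem{zamir} R. Zamir, ``A proof of the Fisher information inequality via a data processing argument,'' \emph{IEEE Transactions on Information Theory}, vol. 44, no. 3, pp. 1246--1250, 1998.

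\end{thebibliography}

\end{document}
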